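# The Limits of James Stein Shrinkage in Vector Compressed Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vector Compressed Sensing, $N$ vectors in $\mathbb R^B$, a fraction $\epsilon$ of them nonzero, are reconstructed from $\delta N$ linear combinations. Dey and Donoho proved that their SteinSense algorithm succeeds above the James Stein minimax risk $M_{\rm JS}\le\epsilon+2/B$ when the coordinates are symmetric and exchangeable. Their experiments suggest the same transition for every distribution. We determine how far this is true in their asymptotic setting (Gaussian measurements, $B\ge3$ fixed, $N\to\infty$ before the iteration count), for distributions with a nonsingular second moment matrix.

The transition is exactly $M_{\rm JS}$ whenever the nonzero vectors put no mass on any subspace of dimension below $B/2+1$, and this dimension is sharp. The worst-case transition, which we identify exactly, is $\epsilon B/4+O(1)$. In particular, for $B>6+4/\epsilon$ there are signals on which SteinSense fails at every $\delta\le1$. Changing the shrinker does not repair this: for fixed $\epsilon$, the best distribution-free threshold among Lipschitz, piecewise smooth, affine equivariant row denoisers is $1-\Theta(B^{-1/2})$. The worst-case transition is also the threshold for uniform stability under measurement noise, even among Gaussian mixtures. Finally, we locate the transition of the companion algorithm SoftSense for every such distribution.

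## 1 Introduction

Spectroscopic and hyperspectral instruments record a whole vector at each location. These vectors are seldom isotropic. Their entries are often positive and strongly dependent, and locations containing the same material can have the same spectrum. A reconstruction method intended for such data needs guarantees that tolerate this structure.

Formally, let $X\in\mathbb R^{N\times B}$ have rows $X_{i\star}$, a fraction $\epsilon$ of which are nonzero. We observe
$$Y=AX,\qquad A\in\mathbb R^{n\times N},\qquad n/N\to\delta,$$
and wish to recover $X$. An oracle who knows the support needs $\delta=\epsilon$. This line in the phase diagram is called the *diagonal*.

Dey and Donoho (2025) proposed **SteinSense**, an Approximate Message Passing (AMP) algorithm. Each iteration whitens the rows with an estimated noise covariance, applies James Stein shrinkage, and undoes the whitening. For rows with symmetric exchangeable coordinates, they proved success when $\delta$ exceeds
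$$M_{\rm JS}(\epsilon,B)=\epsilon+(1-\epsilon)r_0 ,$$
where $r_0\le 2/B$ is the per-coordinate risk of the shrinker at the origin. SteinSense therefore approaches the diagonal as $B$ grows. They found the same transition in extensive experiments outside their assumption, and concluded that the distribution makes no practical difference.

We show that their guarantee extends to a far larger class, which includes every distribution whose nonzero part has a density. We also show where it stops. In the worst case, a larger $B$ is harmful, and the required $\delta$ grows linearly in $B$.

For example, take $\epsilon=0.1$ and $B=50$. On nonzero rows with a density, SteinSense succeeds at $\delta=0.14$. On some full rank signals of the same sparsity, it fails at every $\delta\le1$. Basis Pursuit, run on each column separately, recovers those signals from $\delta\approx0.33$ onward.

## 2 Related works and our contributions

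For $B=1$, the transition of Basis Pursuit depends on the sparsity alone (Donoho and Tanner, 2009). Donoho, Maleki and Montanari (2009) reproduced it with AMP. Donoho, Johnstone and Montanari (2013) identified AMP transitions with minimax denoising risks, including those of BlockSoft Thresholding and James Stein. Their success guarantees hold for all distributions, but they sense all $NB$ scalars with one large Gaussian matrix, so their State Evolution is scalar.

When the same $A$ acts on every column, State Evolution is a recursion on $B\times B$ matrices. Hannak et al. (2018) decorrelated it for Bayesian AMP with a Bernoulli–Gaussian prior. Zhu, Baron and Krzakala (2017) gave a replica analysis for iid Gaussian coordinates, and speculated that a common matrix could be worse than independent matrices for other signals. Dey and Donoho (2025, Theorems 9.3 and 9.4) use symmetry and exchangeability to keep the matrices proportional to the identity. We know of no earlier proof of the transitions of their algorithms without a reduction of this kind.

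It is well understood that joint sparsity gives no advantage when $X$ has rank one (see Davies and Eldar, 2012). That observation only suggests a fall back to scalar performance. The failures below are much more severe, and they occur at full rank.

Three questions arise.

1. How far can the symmetry assumption be weakened?
2. What is the transition with no such assumption, and is the answer relevant to smooth distributions?
3. Can a different shrinker give a distribution-free guarantee near the diagonal?

Section 4 answers the first question and computes the worst-case transition. The relevant quantity is the average of the $d$ largest eigenvalues of the James Stein risk matrix, where $d$ is the dimension of a subspace that carries mass. Section 5 answers the third question negatively, with bounds of matching order. Section 6 shows that, under noise, the worst case governs smooth distributions too. This differs from the LASSO, for which the noiseless and stability transitions coincide (Donoho, Maleki and Montanari, 2011). Section 7 gives the exact transition of SoftSense.

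We use several classical ideas. The formula for the risk matrix is in Judge and Bock (1978). That one component of James Stein can have risk near $B/4$ is discussed by Efron and Morris (1972). The dimension $B/2+1$ corresponds to the minimaxity condition of Bock (1975) for weighted losses. The failure mechanism is the masking of clustered outliers by the Mahalanobis distance (Rousseeuw and van Zomeren, 1990). Section 7 uses the scatter matrix of Tyler (1987). Our contribution is to show that these quantities determine the reconstruction thresholds.

**Remarks on Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\preceq$ for the semidefinite order, and $\delta_x$ for the point mass at $x$. Subspaces are linear, and $z\sim\mathcal N_B(0,I_B)$.

The density of $\chi^2_\nu$ is $f_\nu$. With $K\sim{\rm Poisson}(\lambda/2)$, the noncentral density is $f_{\nu,\lambda}=\mathbb Ef_{\nu+2K}$, and we put $E_{\nu,\lambda}\psi=\int\psi(x) f_{\nu,\lambda}(x)\,dx$. We have $f_{\nu+2}(x)=xf_\nu(x)/\nu$ and $2f'_{\nu+2}=f_\nu-f_{\nu+2}$. Hence
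$$\partial_\lambda E_{\nu,\lambda}\psi=\tfrac12\big(E_{\nu+2,\lambda}\psi-E_{\nu,\lambda}\psi\big)=\int f_{\nu+2,\lambda}\,d\psi. \tag{1}$$
The first equality holds for bounded $\psi$, and the second for $\psi$ of bounded variation.

## 3 Equivariant Shrinkage and Its State Evolution

A *shrinker* is a bounded function $c:[0,\infty)\to\mathbb R$ such that $y\mapsto c(\|y\|^2)y$ is Lipschitz, and is $C^1$ outside a closed null set. It defines the denoiser
$$\eta(y;\Sigma)=c(y^\top\Sigma^{-1}y)\,y .$$
Every affine equivariant row denoiser has this form. Indeed, suppose $\eta(Ly;L\Sigma L^\top)=L\eta(y;\Sigma)$ for all invertible $L$. Then $\eta(\cdot\,;I_B)$ commutes with the orthogonal group, so it multiplies $y$ by a function of $\|y\|$.

**Algorithm 1.** Given shrinkers $c_0,c_1,\dots$ with denoisers $\eta_t$, start from $X^0=0$ and $R^0=Y$. For $t\ge0$, let $S^t$ be the sample covariance of the rows of $R^t$, and set
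$$\begin{aligned}
H^{t+1}&=X^t+A^\top R^t,\\
X^{t+1}&=\eta_t(H^{t+1};S^t)\quad\text{(row by row)},\\
J^{t+1}&=N^{-1}\textstyle\sum_i{\rm Jac}(\eta_t)(H^{t+1}_{i\star};S^t)^\top,\\
R^{t+1}&=Y-AX^{t+1}+\delta^{-1}R^tJ^{t+1}.
\end{aligned}$$

SteinSense is the case $c_t(x)=(1-(B-2)/x)_+$. SoftSense is the case $c_t(x)=(1-\tau/\sqrt x)_+$. We make two assumptions throughout.

**Assumption 1.** The dimension $B\ge3$ is fixed, $n/N\to\delta\in(0,\infty)$, and $A$ has iid $N(0,1/n)$ entries. The data are $Y=AX+\sigma Z$, where $Z$ has independent standard Gaussian entries and is independent of $A$. Outside this section and Section 6, $\sigma=0$.

**Assumption 2.** The signal $X$ is independent of $(A,Z)$. The empirical distribution of its rows converges, with all moments, to some $\mu\in\mathcal F^\circ(\epsilon,B)$. This class consists of the distributions on $\mathbb R^B$ with all moments finite, $\mu(\{0\})=1-\epsilon\in(0,1)$, and $\Gamma=\int mm^\top d\mu\succ0$.

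For a shrinker $c$ and $1\le d\le B$, define
$$\alpha(\lambda)=E_{B+2,\lambda}c^2,\qquad b(\lambda)=1-2E_{B+2,\lambda}c+E_{B+4,\lambda}c^2,\qquad r_d(\lambda)=\alpha(\lambda)+\frac{\lambda b(\lambda)}d .$$

**Lemma 3.1.** *For $\Sigma\succ0$ and $\lambda=m^\top\Sigma^{-1}m$, the error $e=\eta(m+\Sigma^{1/2}z;\Sigma)-m$ satisfies*
$$\mathbb E\,ee^\top=\alpha(\lambda)\Sigma+b(\lambda)mm^\top .$$
*If $c$ is nondecreasing and absolutely continuous, then $b(\lambda)=E_{B+4,\lambda}[(1-c)^2+4c']\ge0$.*

*Proof of Lemma 3.1.* By equivariance, take $\Sigma=I_B$, and let $y=m+z$. Differentiate $\mathbb E\psi(\|y\|^2)=E_{B,\lambda}\psi$ twice in $m$ and use (1). This gives
$$\mathbb E[y\,\psi(\|y\|^2)]=m\,E_{B+2,\lambda}\psi,\qquad \mathbb E[yy^\top\psi(\|y\|^2)]=I_B\,E_{B+2,\lambda}\psi+mm^\top E_{B+4,\lambda}\psi .$$
Expanding $ee^\top$ gives the first claim, and (1) gives the second. ∎

Thus $r_1$ is the risk along the signal, $\alpha$ is the risk in each orthogonal direction, and $r_B$ is the usual per-coordinate risk.

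Write $\lambda_t(m)=m^\top\Sigma_t^{-1}m$. State Evolution is the recursion
$$\Sigma_0=\sigma^2I_B+\frac\Gamma\delta,\qquad \Sigma_{t+1}=\sigma^2I_B+\frac{\mathcal R_t}{\delta},\qquad \mathcal R_t=\int\big[\alpha(\lambda_t)\Sigma_t+b(\lambda_t)mm^\top\big]d\mu(m), \tag{2}$$
where $\alpha$ and $b$ are those of $c_t$. Every $\Sigma_t$ is positive definite. Indeed, $\mathcal R_t\succeq(1-\epsilon)\alpha(0)\Sigma_t$, and if $\alpha(0)=0$, then $c_t=0$ almost everywhere and $\mathcal R_t=\Gamma$.

**Theorem 3.2** (Javanmard and Montanari, 2013; see Dey and Donoho, 2025, Theorem 9.2)**.** *For each fixed $t$, in probability,*
$$\frac1{NB}\|X^t-X\|_F^2\longrightarrow{\rm MSE}_t:=\delta\Big(\frac{\operatorname{Tr}\Sigma_t}B-\sigma^2\Big).$$

*Proof of Theorem 3.2.* The cited State Evolution theorem applies to deterministic Lipschitz denoisers, hence to the run in which $S^t$ is replaced by $\Sigma_t$. It states that the empirical distributions of the rows of $(X,H^{t+1})$ and of $R^t$ converge in Wasserstein-2 distance. The limits are the law of $(m,m+\Sigma_t^{1/2}z)$, with $m\sim\mu$ independent of $z$, and $\mathcal N_B(0,\Sigma_t)$.

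We compare that run with Algorithm 1 by induction. Suppose their $X^t$ and $R^t$ agree up to $o(\sqrt N)$ in Frobenius norm. Then $S^t\to\Sigma_t$, and their $H^{t+1}$ agree to the same order because $\|A\|=O(1)$. We have $\eta_t(y;S)=S^{1/2}\eta_t(S^{-1/2}y;I_B)$, so replacing $\Sigma_t$ by $S^t$ changes the denoiser by $o(1)\|y\|$. The Jacobian is bounded, and it is jointly continuous at $(y,\Sigma_t)$ for almost every $y$. Since $m+\Sigma_t^{1/2}z$ has a density, both versions of $J^{t+1}$ have the same limit. Hence $X^{t+1}$ and $R^{t+1}$ also agree up to $o(\sqrt N)$. ∎

We say that the algorithm *succeeds* on $\mu$ if ${\rm MSE}_t\to0$, and that it *fails* otherwise. The next two lemmas are our tools for proving success and failure.

**Lemma 3.3.** *Suppose $b\ge0$, and let $W_t=\Sigma_t^{-1/2}\mathcal R_t\Sigma_t^{-1/2}$. The average of the $d$ largest eigenvalues of $W_t$ is at most $\int r_d(\lambda_t)\,d\mu$. If $\sigma=0$ and $G_d$ denotes the geometric mean of the $d$ largest eigenvalues, then*
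$$G_d(\Sigma_{t+1})\le G_d(\Sigma_t)\cdot\frac1\delta\int r_d(\lambda_t)\,d\mu. \tag{3}$$

*Proof of Lemma 3.3.* The matrix $W_t$ is the $\mu$-average of $\alpha(\lambda_t)I_B+b(\lambda_t)\theta\theta^\top$, with $\theta=\Sigma_t^{-1/2}m$. The $d$ largest eigenvalues of this last matrix have average $r_d(\lambda_t)$. That average is a convex function of the matrix, so Jensen's inequality gives the first claim.

For a positive semidefinite matrix, $G_d^d$ is the operator norm of the $d$th exterior power, and this norm is submultiplicative. Hence $G_d(\Sigma_t^{1/2}W_t\Sigma_t^{1/2})\le G_d(\Sigma_t)G_d(W_t)$. Now bound the geometric mean $G_d(W_t)$ by the arithmetic mean. ∎

**Lemma 3.4.** *Let $v\ne0$, $\mu(\{v,-v\})=p>0$, and $q_t=v^\top\Sigma_t^{-1}v$. For any shrinkers,*
$$q_0\le\frac\delta p,\qquad \frac{\delta}{q_{t+1}}\ge\frac{(1-\epsilon)\alpha(0)+p\,r_1(q_t)}{q_t}. \tag{4}$$

*Proof of Lemma 3.4.* We have $1/q_t=\min\{w^\top\Sigma_tw:w^\top v=1\}$. For any such $w$, $w^\top\Gamma w\ge p$, which gives the first bound. The integrand in (2) is positive semidefinite, so we may keep only the rows $0$ and $\pm v$:
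$$w^\top\mathcal R_tw\ge\big[(1-\epsilon)\alpha(0)+p\,\alpha(q_t)\big]/q_t+p\,b(q_t).$$
Minimizing over $w$ gives the second bound. ∎

## 4 SteinSense, and When It Reaches the Diagonal

In this section $c(x)=(1-a/x)_+$ with $a=B-2$, so $r_0=\alpha(0)$. Define
$$\Delta_d=\sup_{\lambda>0}r_d(\lambda)-1,\qquad p_d(\mu)=\max_{\dim V=d}\mu(V\setminus\{0\}).$$
The constant $\Delta_d$ depends only on $d$ and $B$. The maximum defining $p_d$ is attained, because $V\mapsto\mu(V)$ is upper semicontinuous on the compact Grassmannian.

**Theorem 4.1.** *SteinSense has the following properties.*

1. *It fails on every $\mu\in\mathcal F^\circ(\epsilon,B)$ if $\delta<M_{\rm JS}$.*
2. *It succeeds on $\mu\in\mathcal F^\circ(\epsilon,B)$ if*
$$\delta>M_{\rm JS}+\max_{1\le d<B}p_d(\mu)\,\Delta_d. \tag{5}$$
3. *No term of (5) can be reduced. Let $1\le d<B$, $0<p<\epsilon$ and $\delta<M_{\rm JS}+p\Delta_d$. Let $U_s$ be uniform on the sphere of radius $s$ in a $d$-dimensional subspace $V$. For all small $s>0$, SteinSense fails on*
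$$\mu=(1-\epsilon)\delta_0+(\epsilon-p)\,\mathcal N_B(0,I_B)+p\,U_s .$$
*This distribution has $p_j(\mu)=0$ for $j<d$ and $p_j(\mu)=p$ for $d\le j<B$.*

*In parts 1 and 3, $\inf_t{\rm MSE}_t>0$.*

**Theorem 4.2.** *The sequence $\Delta_d$ is nonincreasing, and $\Delta_d=0$ if and only if $d\ge B/2+1$. For $d<B/2+1$,*
$$0<\Delta_d\le\frac{(B+2-2d)^2}{4d(B+2-d)}. \tag{6}$$
*Moreover, $(B-10)/4\le\Delta_1\le B/4$. If $B\to\infty$ and $d/B\to\gamma\in(0,1/2)$, then $\Delta_d\to(1-2\gamma)^2/(4\gamma(1-\gamma))$.*

**Remark 4.3 (The critical dimension).** Suppose the nonzero rows put no mass on subspaces of dimension below $B/2+1$. Then the transition is exactly $M_{\rm JS}$, whatever the means, correlations and asymmetries may be. By part 3, allowing mass on the largest of these excluded dimensions already makes the conclusion false.

**Remark 4.4 (The worst case).** Take $d=1$ and let $p\uparrow\epsilon$. The exact worst-case transition over $\mathcal F^\circ(\epsilon,B)$ is
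$$M_*(\epsilon,B)=(1-\epsilon)r_0+\epsilon\sup_\lambda r_1(\lambda),\qquad \frac{\epsilon(B-6)}4<M_*\le\frac{\epsilon(B+4)}4+\frac2B. \tag{7}$$
This is the minimax formula of Donoho, Johnstone and Montanari with the risk of the worst direction in place of the average risk.

**Remark 4.5 (Agreement with the synthetic experiments).** Suppose the active rows have independent coordinates, none with an atom heavier than $\rho$. A $d$-dimensional subspace is a graph over some $d$ coordinates, so $p_d(\mu)\le\rho^{B-d}$; this is the argument of Odlyzko (1988). Poisson coordinates with means at least $1$, as used by Dey and Donoho, allow $\rho=e^{-1}$. For $B=10$, (6) then shows that the bounds in parts 1 and 2 differ by less than $4\times10^{-4}$.

The proofs need one lemma about the James Stein risk.

**Lemma 4.6.** *For James Stein shrinkage, the following hold.*

- *(a) The functions $\alpha$ and $b$ are continuous and positive, and $1-2a/\lambda\le\alpha(\lambda)\le1$. As $\lambda\to\infty$, $r_d(\lambda)\to1$.*
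- *(b) The functions $b(\lambda)$ and $r_d(\lambda)/\lambda$ are nonincreasing.*
- *(c) We have $r_1(B+2)\ge(B-6)/4$. If $B\ge7$, then $b(B+2)\ge1/16$.*

*Proof of Lemma 4.6.* By Lemma 3.1, $b(\lambda)=E_{B+4,\lambda}h$, where $h(x)=1$ for $x<a$ and $h(x)=a(a+4)/x^2$ for $x>a$.

(a) Continuity, positivity and $\alpha\le1$ are clear. We have $1-c^2\le2a/x$, and
$$E_{B+2,\lambda}\,x^{-1}=\mathbb E\frac1{B+2K}\le\mathbb E\frac1{2(K+1)}\le\frac1\lambda .$$
This gives the lower bound on $\alpha$. Next, $h\le a(a+4)/x^2$ everywhere, and $\lambda\,\mathbb E\phi(K+1)=\mathbb E[2K\phi(K)]$ for any $\phi\ge0$. Hence
$$\lambda b(\lambda)\le\mathbb E\,\frac{2K\,a(a+4)}{(a+2K)(a+2K+2)} . \tag{8}$$
The right side tends to $0$, so $r_d\to1$.

(b) The function $h$ jumps up by $4/a$ at $a$. For $\nu\ge B+6$, the function $x^{-3}f_\nu(x)e^{x/2}$ is nondecreasing, so $\int_a^\infty x^{-3}f_\nu\ge2a^{-3}f_\nu(a)$. Therefore
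$$\int f_\nu\,dh=\frac4af_\nu(a)-2a(a+4)\int_a^\infty x^{-3}f_\nu\le\Big(\frac4a-\frac{4(a+4)}{a^2}\Big)f_\nu(a)<0 .$$
Average over $\nu=B+6+2K$ and use (1) to get $b'<0$.

Stein's (1981) unbiased risk estimate gives $B\,r_B(\lambda)=E_{B,\lambda}u$, where $u(x)=x-B$ for $x<a$ and $u(x)=B-a^2/x$ for $x>a$. The jump of $u$ at $a$ is $4$, so (1) gives
$$B\,r_B'(\lambda)=4f_{B+2,\lambda}(a)+E_{B+2,\lambda}\min(1,a^2/x^2).$$
The first term is nonincreasing in $\lambda$, because $f_{\nu+2}(a)/f_\nu(a)=a/\nu<1$ for $\nu\ge B+2$. The second is nonincreasing by (1). Thus $r_B$ is concave and nonnegative, so $r_B(\lambda)/\lambda$ is nonincreasing. Finally,
$$r_d(\lambda)/\lambda=r_B(\lambda)/\lambda+(1/d-1/B)\,b(\lambda).$$

(c) The tangent to $a/x$ at a point $x_0\ge2a$ lies below $1-c=\min(1,a/x)$ on $[0,\infty)$. So $E_{\nu,\lambda}(1-c)\ge a/(\nu+\lambda)$ whenever $\nu+\lambda\ge2a$. The risk $r_1$ is at least the squared bias $\lambda[E_{B+2,\lambda}(1-c)]^2$. Hence
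$$r_1(B+2)\ge\frac{(B-2)^2}{4(B+2)}\ge\frac{B-6}4 .$$
Since $h\ge(1-c)^2$, we also get $b(B+2)\ge[(B-2)/(2B+6)]^2$. This is at least $1/16$ for $B\ge7$. ∎

*Proof of Theorem 4.2.* Monotonicity follows from $b>0$, and $\Delta_d\ge0$ follows from $r_d\to1$. Put $\rho=(B+2)/d$. Combining (8) with $c^2\le(1-a/x)^2$ gives
$$r_d(\lambda)\le1+\mathbb E\,\frac{a\,[\,2K(\rho-2)-a\,]}{(a+2K)(a+2K+2)} .$$
If $d\ge B/2+1$, then $\rho\le2$, and so $\Delta_d=0$.

Now let $\rho>2$, and put $w=a/(a+2K)$. Whenever the fraction above is positive, it is at most
$$(\rho-2)w-(\rho-1)w^2\le\frac{(\rho-2)^2}{4(\rho-1)} . \tag{9}$$
This is the upper bound in (6).

For strict positivity, note that $x/\lambda\to1$ in probability under $E_{B+4,\lambda}$ as $\lambda\to\infty$. Fatou's lemma gives $\liminf\lambda^2b(\lambda)\ge a(a+4)$. With Lemma 4.6(a),
$$\liminf_{\lambda\to\infty}\lambda\,(r_d(\lambda)-1)\ge a(\rho-2)>0 .$$
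The bounds on $\Delta_1$ follow from (6) and Lemma 4.6(c).

For the last claim, fix $w\in(0,1)$ and take $\lambda=B(1-w)/w$. Then $a/x\to w$ in probability as $B\to\infty$, and $h\le5$. Hence $r_d(\lambda)-1$ converges to the left side of (9) with $\rho=1/\gamma$. Maximizing over $w$ matches the upper bound. ∎

*Proof of Theorem 4.1.* **Part 1.** By (2), $\delta\Sigma_{t+1}\succeq\bar\alpha_t\Sigma_t$, where $\bar\alpha_t=\int\alpha(\lambda_t)\,d\mu\ge(1-\epsilon)r_0$. We have $\lambda_t(m)\ge\|m\|^2/\|\Sigma_t\|$, $\alpha(\lambda)\to1$ and $\delta<M_{\rm JS}$. So there is $\xi>0$ such that $\|\Sigma_t\|\le\xi$ implies $\bar\alpha_t\ge\delta$. Therefore
$$\|\Sigma_{t+1}\|\ge\min\{\|\Sigma_t\|,\ (1-\epsilon)r_0\xi/\delta\},$$
and $\inf_t\|\Sigma_t\|>0$.

**Part 2.** We first show that $\Sigma_t$ is bounded. For a unit vector $w$, the denoising error satisfies
$$w^\top e=(c-1)\,w^\top m+c\,w^\top\Sigma_t^{1/2}z .$$
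The last term has second moment $r_0\,w^\top\Sigma_tw$ when $m=0$, and at most $w^\top\Sigma_tw$ otherwise. The triangle inequality in $L^2$ gives
$$\sqrt{\delta\|\Sigma_{t+1}\|}\le\sqrt{\|\Gamma\|}+\sqrt{M_{\rm JS}\|\Sigma_t\|}.$$
Since $\delta>M_{\rm JS}$, the sequence is bounded.

We now show that the $d$th largest eigenvalue of $\Sigma_t$ tends to zero, for $d=B,B-1,\dots,1$ in turn. Assume this for $d+1$; for $d=B$ there is nothing to assume. Take any subsequence along which $\Sigma_t$ converges. Its limit has range inside some $d$-dimensional subspace $V$. For $m\notin V$, choose $w\perp V$ with $w^\top m\neq0$. Along the subsequence,
$$\lambda_t(m)\ge\frac{(w^\top m)^2}{w^\top\Sigma_tw}\to\infty ,$$
so $r_d(\lambda_t(m))\to1$. On $V\setminus\{0\}$ we use $r_d\le1+\Delta_d$. Since $r_d$ is bounded and the subsequence was arbitrary,
$$\limsup_{t\to\infty}\int r_d(\lambda_t)\,d\mu\le M_{\rm JS}+p_d(\mu)\Delta_d<\delta .$$
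For $d=B$, the last inequality uses $\Delta_B=0$. By (3), $G_d(\Sigma_t)\to0$, so the $d$th largest eigenvalue tends to zero. The case $d=1$ gives $\Sigma_t\to0$.

**Part 3.** Choose $\lambda_*>0$ and $\gamma\in(0,1)$ with
$$(1-\epsilon)r_0+(\epsilon-p)(1-\gamma)+p\,r_d(\lambda_*)\ge\delta. \tag{10}$$
The distribution $\mu$ is invariant under the orthogonal groups of $V$ and $V^\perp$. Hence $\Sigma_t=x_tP_V+y_tP_{V^\perp}$, where $P$ denotes orthogonal projection. Taking the normalized trace of (2) on $V$ gives
$$\delta x_{t+1}\ge x_t\Big[(1-\epsilon)r_0+(\epsilon-p)\,\mathbb E\alpha(\lambda_t(z))+p\,r_d(s^2/x_t)\Big]. \tag{11}$$
We have $\lambda_t(z)\ge\|P_Vz\|^2/x_t$. So there is $\xi>0$, independent of $s$, such that $x_t\le\xi$ implies $\mathbb E\alpha(\lambda_t(z))\ge1-\gamma$. Put $x_*=s^2/\lambda_*$, and take $s$ so small that
$$\delta x_*\le\min\{\epsilon-p,\ (1-\epsilon)r_0\xi\}.$$

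Then $x_0\ge x_*$. Suppose $x_t\ge x_*$. If $x_t>\xi$, the first term of (11) alone gives $x_{t+1}\ge x_*$. If $x_t\le\xi$, Lemma 4.6(b) gives $x_t\,r_d(s^2/x_t)\ge x_*\,r_d(\lambda_*)$, and (10) and (11) again give $x_{t+1}\ge x_*$. Thus $x_t\ge x_*$ for all $t$. ∎

## 5 Fundamental Limit of Equivariant Shrinkage

The example in Theorem 4.1 uses small rows in order to reach the exact constant. Failure itself needs neither small rows nor a special background. One repeated row suffices, however large it is and whatever the other rows are.

**Theorem 5.1.** *Let $\mu\in\mathcal F^\circ(\epsilon,B)$, and suppose $\mu(\{v,-v\})=p>0$ for some $v\ne0$. Put $\omega=1-\epsilon+p$.*

1. *If $\delta\le p(B-6)/4$, then SteinSense has $B\cdot{\rm MSE}_t\ge p\|v\|^2/16$ for all $t$.*
2. *If $\delta\le\omega-16/(p\sqrt B)$, then every sequence of shrinkers, even one chosen with knowledge of $\mu$, has*
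$$B\cdot{\rm MSE}_t\ge\tfrac18(1-\delta/\omega)\,p\|v\|^2\quad\text{for all }t .$$

Let $M_{\rm eq}(\epsilon,B)$ be the infimum of those $\delta$ at which some sequence of shrinkers succeeds on every $\mu\in\mathcal F^\circ(\epsilon,B)$.

**Theorem 5.2.** *There is $C_\epsilon>0$, depending only on $\epsilon$, such that for all $B\ge3$,*
$$1-\frac{16}{\epsilon\sqrt B}\le M_{\rm eq}(\epsilon,B)\le1-\frac{C_\epsilon}{\sqrt B}.$$

**Remark 5.3 (Masking).** The repeated rows carry energy $p\|v\|^2$, so Theorem 5.1 says that a fixed share of it stays in the error. These rows inflate the estimated noise in their own direction. Their squared whitened length is then at most $\delta/p$ at the start, while the squared whitened length of pure noise is about $B$. The shrinker treats them as noise, and they inflate the next covariance estimate in the same way.

For instance, with $B=220$ and $\delta=1/2$, SteinSense fails as soon as one percent of all rows equal the same nonzero vector. If $B>6+4/\epsilon$, we may take $4/(B-6)\le p<\epsilon$. Then
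$$\mu=(1-\epsilon)\delta_0+p\,\delta_v+(\epsilon-p)\,\mathcal N_B(0,I_B) \tag{12}$$
defeats SteinSense at every $\delta\le1$.

The key lemma says that, below $\lambda\asymp\sqrt B$, no shrinker does much better along the signal than a linear rule.

**Lemma 5.4.** *Let $0<\lambda\le\sqrt B/2-8$ and $0<\pi\le1$. For every shrinker,*
$$(1-\pi)\alpha(0)+\pi r_1(\lambda)\ge\frac{\pi\lambda}{8+\pi\lambda}.$$

*Proof of Lemma 5.4.* The hypothesis forces $B>256$. We first compare densities. For integers $1\le j<\nu/2$,
$$\int\frac{f_\nu^2}{f_{\nu+2j}}=\prod_{i=1}^j\frac{\nu+2i-2}{\nu-2i}. \tag{13}$$
For $j=1$ and $\nu\ge B+2$, this is at most $1+2/B$. For $\nu=B+2$ and $j\le\sqrt B/2$, it is at most $\exp\{2j^2/(B-\sqrt B)\}\le e^{8/15}<2$.

Markov's inequality gives $\mathbb P(K\le\lambda)\ge1/2$, so $f_{B+4,\lambda}\ge\frac12\mathbb E[f_{B+4+2K}\mid K\le\lambda]$. On this event, $K+1\le\sqrt B/2$. Joint convexity of $(f,g)\mapsto f^2/g$ now gives
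$$\int\frac{f_{B+2,\lambda}^2}{f_{B+4,\lambda}}\le1+\frac2B,\qquad\int\frac{f_{B+2}^2}{f_{B+4,\lambda}}\le4 .$$

Let $g=1-c$ and $G=(E_{B+4,\lambda}g^2)^{1/2}$. By Cauchy–Schwarz,
$$|E_{B+2,0}\,g|\le2G,\qquad|E_{B+2,\lambda}\,g|\le2G,\qquad|E_{B+2,\lambda}\,g-E_{B+4,\lambda}\,g|\le G\sqrt{2/B}.$$
Therefore
$$b(\lambda)=G^2+2(E_{B+2,\lambda}\,g-E_{B+4,\lambda}\,g)\ge G^2-2G\sqrt{2/B}.$$

Put $s=\pi\lambda$ and $u=s/(8+s)$. Since $c^2\ge2u(1-g)-u^2$, both $\alpha(0)$ and $\alpha(\lambda)$ are at least $2u-u^2-4uG$. Also $s\sqrt{2/B}=u(8+s)\sqrt{2/B}\le u/\sqrt2$. Minimizing over $G$ and using $(2+1/\sqrt2)^2<8$, we obtain
$$(1-\pi)\alpha(0)+\pi r_1(\lambda)\ge2u-u^2-2\big(2+\tfrac1{\sqrt2}\big)uG+sG^2\ge2u-u^2-\frac{8u^2}s=u .\qquad∎$$

*Proof of Theorem 5.1.* Let $q_t=v^\top\Sigma_t^{-1}v$.

**Part 1.** The hypothesis forces $B\ge7$, and (4) gives $q_0\le B+2$. If $q_t\le B+2$, then (4) and Lemma 4.6(b,c) give
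$$\frac\delta{q_{t+1}}\ge\frac{p\,r_1(B+2)}{B+2}\ge\frac\delta{B+2}.$$
So $q_t\le B+2$ for all $t$. Hence
$$B\cdot{\rm MSE}_{t+1}=\operatorname{Tr}\mathcal R_t\ge p\,b(q_t)\|v\|^2\ge p\|v\|^2/16 .$$
For $t=0$, we have $B\cdot{\rm MSE}_0=\operatorname{Tr}\Gamma\ge p\|v\|^2$.

**Part 2.** Put $q_*=8\delta\omega/(p(\omega-\delta))$, so that $q_0\le q_*$. Since $p\le\omega\le1$, the hypothesis gives
$$q_*+8\le\frac{8\omega^2}{p(\omega-\delta)}\le\frac{\sqrt B}2 .$$
Suppose $q_t\le q_*$. Apply Lemma 5.4 to $c_t$ with $\lambda=q_t$ and $\pi=p/\omega$, and insert the result in (4):
$$q_{t+1}\le\frac{8\delta}p+\frac\delta\omega\,q_t\le q_* .$$
So $q_t\le q_*$ for all $t$, and $B\cdot{\rm MSE}_t=\delta\operatorname{Tr}\Sigma_t\ge\delta\|v\|^2/q_*$. This is the stated bound. ∎

*Proof of Theorem 5.2.* For the lower bound, apply part 2 of Theorem 5.1 to (12) with $p$ close to $\epsilon$.

For the upper bound, take $L>0$ and $\gamma\in(0,1)$, to be chosen below, and set
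$$U=\frac{x-B}{\sqrt B},\qquad g(x)=\Big(1-\frac{\log(1+U_+)}L\Big)_+,\qquad c=1-\gamma g .$$
This is a nondecreasing, absolutely continuous shrinker, and
$$g^2\le\frac{e^L}{1+U_+},\qquad|g'|\le\frac1{L\sqrt B\,(1+U_+)} .$$

Put $\ell=\lambda/\sqrt B$. Under $E_{B+4,\lambda}$, the variable $U$ has mean at least $\ell$ and variance at most $5+4\ell$. Hence $\ell\,\mathbb P(U\le\ell/2)\le36$, by Chebyshev's inequality if $\ell\ge1$ and trivially otherwise. It follows that $\ell\,E_{B+4,\lambda}(1+U_+)^{-1}\le38$. By Lemma 3.1, for every $\lambda$,
$$r_1(\lambda)\le1+38e^L\sqrt B\,\gamma^2+152\gamma/L .$$

On the other hand, $c^2\le1-\gamma g$, and $g=1$ on $[0,B]$. So $\alpha(0)\le1-\gamma k_0$, where $k_0=\inf_{B\ge3}\mathbb P(\chi^2_{B+2}\le B)$ is positive by the central limit theorem. Put $k=(1-\epsilon)k_0/3$, and choose $L=152/k$ and $\gamma=k/(38e^L\sqrt B)$. For every $\mu$ and $t$, we then have $\int r_1(\lambda_t)\,d\mu\le1-k\gamma$. By (3) with $d=1$, this shrinker succeeds on every $\mu$ whenever $\delta>1-k\gamma$. ∎

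## 6 Instability Under Measurement Noise

Exact repetition of a row might seem too special to matter. With measurement noise, it is enough for the rows to cluster below the noise level.

Let $\sigma>0$. For symmetric exchangeable rows, $\Sigma_t$ is a multiple of $I_B$. Then (2) shows that SteinSense has limiting error at most $\sigma^2M_{\rm JS}/(1-M_{\rm JS}/\delta)$ for all $\delta>M_{\rm JS}$, whatever the size of the signal. For general smooth distributions, the threshold for such a bound is $M_*$ from (7).

**Theorem 6.1.** *Run SteinSense with noise level $\sigma>0$.*

1. *If $\delta>M_*$, then for every $\mu\in\mathcal F^\circ(\epsilon,B)$,*
$$\limsup_{t\to\infty}{\rm MSE}_t\le\frac{\sigma^2M_{\rm JS}}{1-M_*/\delta}.$$
2. *If $\delta<M_*$, then $\inf_t{\rm MSE}_t$ is unbounded over those $\mu\in\mathcal F^\circ(\epsilon,B)$ whose nonzero part is a mixture of two nondegenerate Gaussians.*
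3. *If $\delta\le\epsilon(B-6)/4$, there is $\zeta>0$ with the following property. For every $\theta\in\mathbb R$, if the nonzero rows have iid $N(\theta,\zeta^2\sigma^2)$ entries, then*
$${\rm MSE}_t\ge\delta\Big(\frac{\theta^2}{B+2}-\sigma^2\Big)\quad\text{for all }t.$$

**Remark 6.2.** Without noise, every distribution in parts 2 and 3 has its transition at $M_{\rm JS}$. Note also that $\Sigma_t\succeq\sigma^2I_B$ here, so these failures do not depend on the covariance becoming singular as the iterations proceed.

*Proof of Theorem 6.1.* **Part 1.** Lemma 3.3 gives $\|W_t\|\le M_*$. Since $\Delta_B=0$, it also gives $\operatorname{Tr}W_t/B\le M_{\rm JS}$. Hence
$$\|\Sigma_{t+1}\|\le\sigma^2+\frac{M_*}\delta\|\Sigma_t\|,\qquad{\rm MSE}_{t+1}=\frac{\operatorname{Tr}(\Sigma_tW_t)}B\le M_{\rm JS}\|\Sigma_t\| ,$$
and the claim follows.

**Part 2.** Choose $p\in(0,\epsilon)$, $\lambda_*>0$ and $\gamma\in(0,1)$ with
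$$(1-\gamma)^2\big[(1-\epsilon)r_0+p\,r_1(\lambda_*)\big]\ge\delta. \tag{14}$$
For $\theta\ne0$, let $v=(\theta,\dots,\theta)$, $q_t=v^\top\Sigma_t^{-1}v$, and
$$\mu=(1-\epsilon)\delta_0+p\,\mathcal N_B(v,\zeta^2\sigma^2I_B)+(\epsilon-p)\,\mathcal N_B(0,L^2I_B).$$
Take $L$ large enough that $q_0\le\lambda_*$.

Since $\Sigma_t\succeq\sigma^2I_B$, a row $m=v+\zeta\sigma z$ satisfies $|\sqrt{\lambda_t(m)}-\sqrt{q_t}|\le\zeta\|z\|$. Let $\mathcal E=\{\|z\|\le\zeta^{-1/2}\}$. The functions $\alpha$ and $b$ are continuous and positive. So we can fix $\zeta>0$, independently of $\theta$ and $L$, such that $\mathbb P(\mathcal E)\ge1-\gamma$ and
$$\alpha(\lambda_t(m))\ge(1-\gamma)\alpha(q_t),\qquad b(\lambda_t(m))\ge(1-\gamma)b(q_t)$$
on $\mathcal E$ whenever $q_t\le\lambda_*$.

Suppose $q_t\le\lambda_*$ and $w^\top v=1$. Then $w^\top\Sigma_tw\ge1/q_t$. By the symmetry of $\mathcal E$, we also have $\mathbb E[(w^\top m)^2\mathbf 1_{\mathcal E}]\ge\mathbb P(\mathcal E)$. From (2), Lemma 4.6(b) and (14),
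$$\delta\,w^\top\Sigma_{t+1}w\ge(1-\gamma)^2\,\frac{(1-\epsilon)r_0+p\,r_1(q_t)}{q_t}\ge\frac\delta{\lambda_*}.$$
Minimizing over $w$ gives $q_{t+1}\le\lambda_*$. Thus $\operatorname{Tr}\Sigma_t\ge B\theta^2/\lambda_*$ for all $t$, so ${\rm MSE}_t\ge\delta(\theta^2/\lambda_*-\sigma^2)$. Now let $\theta\to\infty$.

**Part 3.** The claim is trivial for $\theta=0$. Otherwise, repeat the argument with $p=\epsilon$ and $\lambda_*=B+2$. Inequality (14) holds for some $\gamma$, by Lemma 4.6(c) and $r_0>0$. The second Gaussian is not needed, because $\Gamma\succeq\epsilon vv^\top$ already gives $q_0\le\delta/\epsilon\le\lambda_*$. ∎

## 7 The Phase Transition of SoftSense for Every Distribution

We return to $\sigma=0$ and take $c(x)=(1-\tau/\sqrt x)_+$ with $\tau>0$. Here the transition can be computed for each individual distribution. Define
$$\kappa=\epsilon+\frac{1-\epsilon}B\,\mathbb E(\|z\|-\tau)_+^2=\epsilon+(1-\epsilon)\alpha(0),\qquad D(\mu)=\max_{1\le d\le B}\frac{p_d(\mu)}d .$$

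**Theorem 7.1.** *For every $\mu\in\mathcal F^\circ(\epsilon,B)$, SoftSense succeeds if $\delta>\kappa+\tau^2D(\mu)$ and fails if $\delta<\kappa+\tau^2D(\mu)$.*

**Remark 7.2.** At the minimax threshold $\tau$, the BlockSoft minimax risk is $M_{\rm BST}=\kappa+\tau^2\epsilon/B$ (Donoho, Johnstone and Montanari, 2013). So the transition is at $M_{\rm BST}$ if and only if
$$\mu(V\setminus\{0\})\le\epsilon\,\frac{\dim V}B\quad\text{for every subspace }V .$$
The two algorithms are sensitive to different things. Mass on a hyperplane can move the transition of SoftSense. For $B\ge4$, it cannot move that of SteinSense unless smaller subspaces also carry mass.

We use the existence theorem for Tyler's scatter matrix.

**Lemma 7.3** (Tyler, 1987; Kent and Tyler, 1988; Dümbgen and Tyler, 2005)**.** *Let $P$ be a probability measure on $\mathbb R^k\setminus\{0\}$ with $P(V)<\dim V/k$ for every subspace $V$ with $1\le\dim V<k$. Then there is $\Lambda\succ0$ with*
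$$\int\frac{mm^\top}{m^\top\Lambda^{-1}m}\,dP(m)=\frac\Lambda k .$$

*Proof of Theorem 7.1.* Write $D=D(\mu)$. The map
$$T(\Sigma)=\int_{m\ne0}\frac{mm^\top}{m^\top\Sigma^{-1}m}\,d\mu(m)$$
preserves the semidefinite order and is homogeneous of degree one.

**Success.** We have $\eta(y;I_B)=y-\Pi(y)$, where $\Pi$ is the projection onto the ball of radius $\tau$. Its Jacobian is positive semidefinite. For $y=m+z$ and a unit vector $u$, Stein's identity gives
$$\mathbb E\big(u^\top(z-\Pi(y))\big)^2=1-2\,\mathbb E\,u^\top{\rm Jac}(\Pi)(y)\,u+\mathbb E(u^\top\Pi(y))^2\le1+\tau^2 .$$
So $r_1\le1+\tau^2$, and clearly $\alpha\le1$. Comparing eigenvalues along and across the whitened signal in Lemma 3.1, we get
$$\mathcal R_t\preceq\kappa\Sigma_t+\tau^2T(\Sigma_t).$$

Choose $D'>D$ with $\kappa+\tau^2D'<\delta$. Note that $BD'>p_B(\mu)=\epsilon$. Add $(BD'-\epsilon)\,\mathcal N_B(0,I_B)$ to the nonzero part of $\mu$, and divide by $BD'$. The resulting probability measure satisfies the hypothesis of Lemma 7.3. Dropping the added mass from the conclusion gives $\Lambda\succ0$ with $T(\Lambda)\preceq D'\Lambda$. Hence
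$$\Sigma_t\preceq s\Lambda\quad\Longrightarrow\quad\Sigma_{t+1}\preceq\frac{\kappa+\tau^2D'}\delta\,s\Lambda ,$$
and $\Sigma_t\to0$ geometrically.

**Failure.** Among the nonzero subspaces with $\mu(V\setminus\{0\})=D\dim V$, choose one of least dimension. By minimality, the normalized restriction of $\mu$ to $V\setminus\{0\}$ satisfies the hypothesis of Lemma 7.3 inside $V$. So there is $\Lambda\succeq0$, with range $V$ and pseudoinverse $\Lambda^+$, such that
$$\int_{V\setminus\{0\}}\frac{mm^\top}{m^\top\Lambda^+m}\,d\mu=D\Lambda .$$

Suppose $\Sigma_t\succeq s\Lambda$ for some $s>0$. For $m\in V$,
$$\lambda_t(m)=\sup_w\,(2w^\top m-w^\top\Sigma_tw)\le m^\top\Lambda^+m/s .$$
Since $b\ge0$, (2) gives $\delta\Sigma_{t+1}\succeq sQ_t$, where
$$Q_t=\Big(\int\alpha(\lambda_t)\,d\mu\Big)\Lambda+\int_{V\setminus\{0\}}\min\{\lambda_tb(\lambda_t),\tau^2\}\,\frac{mm^\top}{m^\top\Lambda^+m}\,d\mu .$$
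The matrix $Q_t$ does not depend on $s$, and its range lies in $V$.

Assume, for a contradiction, that $\Sigma_t\to0$. Then $\lambda_t(m)\to\infty$ for every $m\neq0$. As $\lambda\to\infty$, we have $\alpha(\lambda)\to1$. Also $b(\lambda)\ge E_{B+4,\lambda}\min(1,\tau^2/x)$, so Fatou's lemma gives $\liminf\lambda b(\lambda)\ge\tau^2$. By dominated convergence, $Q_t\to(\kappa+\tau^2D)\Lambda$.

If $\delta<\kappa+\tau^2D$, then $Q_t\succeq\delta\Lambda$ for all $t$ from some $t_0$ on. Pick $s>0$ with $\Sigma_{t_0}\succeq s\Lambda$. By induction, $\Sigma_t\succeq s\Lambda$ for all $t\ge t_0$, which contradicts $\Sigma_t\to0$. ∎

## 8 Conclusion

SteinSense does not need symmetry or exchangeability. Its transition is at the James Stein minimax risk whenever the nonzero rows put no mass on subspaces of dimension below $B/2+1$. Mass on a smaller subspace can shift the transition, and Theorem 4.1 gives the largest possible shift. The worst case is near $\epsilon B/4$, and the same value is the threshold for uniform stability under noise. As $B$ grows, no choice of equivariant shrinkers in Algorithm 1 saves a fixed fraction of the measurements on all signals. A distribution-free guarantee of that kind requires leaving this family of algorithms.

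All our statements take $N\to\infty$ before $t\to\infty$, and we do not treat $\delta$ exactly at a threshold. For an individual distribution with mass on a small subspace, we have bracketed the transition of SteinSense but have not located it.
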